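\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{A simpler proof of the lower bound for\\ systematic linear batch codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-batch code stores data so that any $k$ requests for information symbols can be answered from disjoint parts of the codeword. Li and Wootters proved that, for $k\ge3$, a (primitive, multiset) linear $k$-batch code of length $N$ with a systematic encoding has redundancy $\Omega(\sqrt{Nk})$. Alrabiah and Guruswami later gave a proof by polynomials. Both proofs expand a product of $\Theta(k)$ dual codewords, and both need a combinatorial argument to control the expansion. We give a proof of the same theorem, over every field, that needs neither step. We add the dual codewords up into just three, whose coordinatewise majority is the indicator vector of the requested set. The bound then follows by evaluating one monomial for each set.
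\end{abstract}

\section{Introduction}

This note concerns the redundancy of \emph{batch codes}. Its purpose is to simplify the proof of the lower bound of Li and Wootters \cite{LW21} for systematic linear codes.

Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS04} proposed batch codes as a way to spread many simultaneous reads over many servers. One stores $n$ information symbols as $N$ codeword symbols, and must be able to answer any $k$ requests without reading a codeword symbol twice. The question is how large this forces the \emph{redundancy} $N-n$ to be.

\begin{definition}\label{def:batch}
Let $\F$ be a field and $n\ge1$. A linear map $C:\F^n\to\F^N$ is a \emph{linear $k$-batch code} if the following holds. Given any requests $i_1,\dots,i_k\in\{1,\dots,n\}$, repetitions allowed, there are pairwise disjoint \emph{recovery sets} $R_1,\dots,R_k\subseteq\{1,\dots,N\}$ and linear functions $g_1,\dots,g_k$ with $g_s(C(x)|_{R_s})=x_{i_s}$ for every $s$ and every $x\in\F^n$. The encoding is \emph{systematic} if the first $n$ symbols of $C(x)$ are $x_1,\dots,x_n$.
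\end{definition}

\begin{remark}[Terminology]
In the language of \cite{IKOS04} these are \emph{primitive multiset} batch codes. The definition agrees with that of \cite{LW21}, except that we do not need $\F$ to be finite.
\end{remark}

It is elementary that the redundancy is at least $k-1$. For $k\ge 3$, a bound of $\Omega(\sqrt n)$ was proved by Rao and Vardy \cite{RV16} for binary linear codes and by Wootters \cite{Woo16} for systematic linear codes. Li and Wootters then obtained the bound $\Omega(\sqrt{Nk})$, which we prove in the following explicit form.

\begin{theorem}[Li and Wootters \cite{LW21}]\label{thm:main}
Let $k\ge3$. Over any field, every systematic linear $k$-batch code of length $N$ has redundancy at least $\frac1{13}\sqrt{Nk}$.
\end{theorem}

The condition $k\ge3$ is implicit in \cite{LW21}. It is necessary, since appending the sum of the information symbols gives a $2$-batch code of redundancy $1$. In characteristic $2$, a small change to our proof removes the assumption of a systematic encoding (Remark~\ref{rem:char2}).

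\subsection{Related work}

\paragraph{Earlier proofs of the theorem.}
We know of two. Each sets $t=\lfloor k/3\rfloor$, requests every index of a $t$-set $T$ three times, keeps two of the three recovery sets for each index, and multiplies the $2t$ resulting dual codewords. The difficulty is that a recovery set for one index of $T$ may contain other indices of $T$, which puts unwanted terms in the product.

\begin{itemize}
\item Li and Wootters \cite{LW21} take tensor products, with the factors in every order. They show that each product involves at most $3^t$ basis tensors of a distinguished kind. A greedy selection then gives a large triangular, and hence independent, subfamily.

\item Alrabiah and Guruswami \cite{AG21} multiply linear forms, which gives one polynomial of degree $2t$ for each $T$. This is the simplest earlier proof that we know. Kong and Elishco \cite[Section III]{KE23} generalize it, and we follow their account. The overlaps are recorded in a directed graph on $T$. One shows that its cycles are vertex-disjoint, and discards recovery sets to make it acyclic; this is a reduction to so-called ordered batch codes. One then changes variables and expands the product. A second graph argument, by decomposition into cycles, shows that the coefficient of $\prod_{i\in T}z_i^2$ does not cancel.
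\end{itemize}

We keep the triple requests and the order-$2t$ dimension count of \cite{LW21}, and from \cite{AG21} the plan of finding $\binom nt$ independent polynomials of degree $2t$. What changes is that we add the dual codewords and use the sums as \emph{evaluation points}. The polynomials can then be single monomials. No recovery set is discarded, no coefficient is extracted, and the overlaps need no separate treatment. The cost is a constant factor in the bound: with $r=N-n$, we obtain $\binom nt\le\binom{3r+2t}{2t}$, where \cite{AG21} obtain $\binom nt\le\binom{r+2t-1}{2t}$.

\paragraph{Other notions of locality.}
PIR codes need only serve repeated requests for a single symbol. The bounds of \cite{RV16,Woo16} already hold for them, and correspond to the case $t=1$ below. In particular, the identity in \cite[Lemma 2]{RV16} can be read as a majority vote among three binary vectors, so it is a precursor of the majority property that we use. Disjoint recovery sets for a sum of symbols are the subject of functional PIR codes \cite{ZEY19}. In those terms, our first step says that a linear $3t$-batch code can serve any sum of $t$ information symbols three times. For constructions of batch codes, see the references in \cite{LW21}.

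\subsection{Preliminaries}

\paragraph{Basic notation.}
Write $[N]=\{1,\dots,N\}$, and let $e_1,\dots,e_N$ be the unit vectors of $\F^N$. The \emph{support} of a vector is the set of positions where it is nonzero.

\paragraph{Dual codes.}
The \emph{dual code} $C^\perp$ consists of the $v\in\F^N$ with $\langle v,C(x)\rangle=0$ for all $x$. A batch code is injective, so $\dim C^\perp=N-n$. Call $a\in\F^N$ a \emph{recovery vector} for $i$ if $\langle a,C(x)\rangle=x_i$ for all $x$. Writing each $g_s$ as a vector of coefficients, Definition~\ref{def:batch} says that any $k$ (or fewer) requests have recovery vectors with pairwise disjoint supports. When the encoding is systematic, $e_i$ is itself a recovery vector for $i$, so $e_i-a\in C^\perp$ for every recovery vector $a$ for $i$.

\paragraph{Counting.}
There are $\binom{m+d}{d}$ monomials of degree at most $d$ in $m$ variables. For $1\le d\le m$ we have $(m/d)^d\le\binom md\le(em/d)^d$.

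\section{Proof of the main theorem}

\subsection{Sketch of the proof}

Request every index of a $t$-set $T$ three times. Summing the dual codewords given by the first, second and third answers produces the three rows of a matrix such as
\[
A_T=\left(\begin{array}{ccc|cccc}
1&*&1&*&0&0&\cdots\\
1&1&*&0&*&0&\cdots\\
{*}&1&1&0&0&*&\cdots
\end{array}\right),
\]
where the columns in $T$ are drawn on the left and $*$ is an arbitrary entry. The recovery sets are disjoint, so no column has more than one $*$. The monomial that multiplies the entries in the positions of the displayed ones equals $1$ at $A_T$, and vanishes at the matrix of every other $t$-set. This gives $\binom nt$ independent polynomials of degree $2t$ on a space of dimension $3r$, where $r$ is the redundancy, and that forces $r=\Omega(\sqrt{nt})$.

\subsection{Full proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=N-n$ and $t=\lfloor k/3\rfloor\ge1$.

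\begin{claim}\label{cl:count}
$\displaystyle\binom nt\le\binom{3r+2t}{2t}$.
\end{claim}

\begin{proof}
Let $W$ be the space of $3\times N$ matrices with all rows in $C^\perp$, so $\dim W=3r$. For each $t$-set $T\subseteq[n]$, request every $i\in T$ three times. This gives recovery vectors $a_{i,1},a_{i,2},a_{i,3}$ for each $i\in T$, all $3t$ of them with pairwise disjoint supports. Let $A_T\in W$ be the matrix with rows
\[
\sum_{i\in T}(e_i-a_{i,\ell}),\qquad \ell=1,2,3.
\]
A position $j\in[N]$ lies in the support of at most one $a_{i,\ell}$. Hence column $j$ of $A_T$ has at least two ones if $j\in T$, and at least two zeros if $j\notin T$.

In each column $j\in T$, mark two cells where $A_T$ has a one. For $A\in W$, let $f_T(A)$ be the product of the entries of $A$ in these $2t$ cells. Then $f_T(A_T)=1$. For any other $t$-set $S\subseteq[n]$ we have $f_T(A_S)=0$: there is a column $j\in T\setminus S$, and in it two cells are marked while $A_S$ has at most one nonzero entry.

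So the functions $f_T:W\to\F$ are linearly independent, since evaluating a relation $\sum_T\lambda_Tf_T=0$ at $A_S$ gives $\lambda_S=0$. Each $f_T$ is a product of $2t$ linear functions on $W\cong\F^{3r}$. Thus all $\binom nt$ of them lie in the span of the $\binom{3r+2t}{2t}$ monomials of degree at most $2t$ in $3r$ coordinates.
\end{proof}

To finish, we use the elementary bound $r\ge k-1$. Indeed, $k$ requests for $x_1$ give $k$ nonzero recovery vectors with disjoint supports. These are linearly independent and lie in one coset of $C^\perp$, so $k\le r+1$. In particular $2t\le r$.

If $t\le n$, Claim~\ref{cl:count} now gives
\[
\left(\frac nt\right)^{t}\le\binom nt\le\binom{4r}{2t}\le\left(\frac{2er}{t}\right)^{2t},
\]
so $nt\le4e^2r^2\le30r^2$. If $t>n$, then $nt\le t^2\le 30r^2$ as well. Since $k\le 3t+2\le5t$,
\[
Nk\le5(nt+rt)\le155\,r^2\le(13r)^2.\qedhere
\]
\end{proof}

\begin{remark}[Non-systematic codes in characteristic $2$]\label{rem:char2}
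If $\F$ has characteristic $2$, the bound holds for every linear $k$-batch code with $k\ge3$. Write $C(x)=xG$ with $G\in\F^{n\times N}$. Given $T$, put $b_\ell=\sum_{i\in T}a_{i,\ell}$. The vectors $b_1,b_2,b_3$ have disjoint supports, and each $Gb_\ell$ is the indicator vector of $T$. So $u_T=b_1-b_2$ and $v_T=b_1-b_3$ lie in $C^\perp$, and $(u_T)_j(v_T)_j=(b_1)_j^2$ for all $j$. Define $q_i(u,v)=\sum_jG_{ij}^2u_jv_j$ for $i\in[n]$. Squaring is additive in $\F$, so $q_i(u_T,v_T)=(Gb_1)_i^2$, which is $1$ for $i\in T$ and $0$ otherwise. Hence $\prod_{i\in T}q_i$ equals $1$ at $(u_T,v_T)$ and vanishes at $(u_S,v_S)$ for every other $t$-set $S$. These are $\binom nt$ independent polynomial functions of degree at most $2t$ on $C^\perp\times C^\perp\cong\F^{2r}$, so Claim~\ref{cl:count} holds. The rest of the proof did not use the systematic encoding.
\end{remark}

\end{document}
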